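# A Thickness-based Approach to Nested Always/Eventually Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operator-based methods for Signal Temporal Logic (STL) break a formula into *chains*: nestings of bounded always and eventually operators over one predicate. We ask when several chains can be satisfied together. We first show that a chain of any depth holds exactly when the times at which its predicate holds contain a suitably placed set whose long gaps are far apart, a form of Newhouse thickness. For scalar systems that can move in both directions, with interval predicates and given travel times, this yields an exact feasibility test for two chains. The test uses a number of operations linear in the depth and independent of the horizon. Implication between two chains with integer bounds, over one predicate, is decided at the same cost. In contrast, feasibility of three chains with binary-encoded bounds is NP-hard for every fixed system whose three predicate regions are disjoint and contain rest states reachable from the initial state and from each other. For the scalar integrator, the threshold of tractability therefore lies between two and three chains, unless P = NP.

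## 1. Introduction

A robot with a recurring duty must often meet requirements on several time scales. It may leave its post briefly and often, while longer absences must be rare. Signal Temporal Logic (STL) [Maler and Nickovic (2004)] expresses such requirements by alternating always and eventually operators. Before a controller is designed for several such duties, one needs to know whether they are compatible.

Control barrier functions [Lindemann and Dimarogonas (2019)] provide feedback laws for simple STL formulae. Nested formulae were treated through trees of reachable sets in [Yu et al. (2024)], and through recursively designed barriers in [Peng et al. (2026)]. In [Marchesini et al. (2025)], an always-eventually pair is replaced by a prescribed number of visits. The recent feasibility test of [Malik (2026)] has a cost independent of the horizon and is sound under a realizability assumption. In general, all of these methods give sufficient conditions only.

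The starting point of this work is [Rousseas and Dimarogonas (2026)]. There, a formula is reduced to one nesting of always and eventually operators per leaf of a logic tree. We call such a nesting a *chain*. Each chain is represented by time windows with free parameters, and each further always-eventually pair adds a repetition index. The resulting controller presupposes that the windows of the different chains can be placed compatibly. The question of when this is possible is left open.

Existing exact methods are expensive. Satisfiability of discrete-time STL is EXPSPACE-complete [Melani et al. (2025)], and the exact observers for chains in [Kenwright et al. (2026)] grow exponentially with the depth. The closest lower bounds concern pinwheel scheduling, whose tasks correspond to chains of depth two. That problem is NP-hard [Kleinberg and Mishra (2026)] and in fact PSPACE-complete [Fotakis et al. (2026)]. However, it is fixed-parameter tractable in the number of tasks [Gąsieniec et al. (2022)], so these bounds do not apply to a few deep chains.

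We therefore ask: **how many chains of unrestricted depth can be scheduled together efficiently?** Our contributions are as follows.

1. Every chain is equivalent to a non-nested condition on the gaps of one set of times (Thm. 1).
2. For scalar systems that can move in both directions, with interval predicates and given travel times, feasibility of two chains is decided in linearly many operations. One sequence, one excursion or one periodic alternation always suffices (Thm. 2).
3. For every fixed system with three disjoint regions containing reachable and mutually reachable rest states, feasibility of three chains with binary bounds is NP-hard. This holds even if any two of the chains are jointly feasible (Thm. 3).

To our knowledge, neither an exact polynomial test for two chains of unbounded depth, nor a hardness result for a fixed number of chains, was previously known.

Several ideas come from other fields. Eventually and always are the dilation and erosion of mathematical morphology, where their alternations appear as alternating sequential filters [Serra (1988)]. The condition in Thm. 1 is a nonlinear form of the thickness of [Newhouse (1979)], and the necessity part of Thm. 2 adapts his gap lemma. The schedules in Thm. 3 are modeled on pairs of thick Cantor sets that meet in a single point [Williams (1991); Kraft (1992); Hunt et al. (1993)]. The proofs below use no theorem from these works.

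### Notation

The length of an interval $I$ is $|I|\in[0,\infty]$, and $\operatorname{dist}(I,J)$ is the infimum of the distances between points of $I$ and $J$. The *hull* of a nonempty compact set $A\subset\mathbb R$ is $[\min A,\max A]$.

## 2. Problem Formulation

We study the system
$$\dot x=f(x,u),\qquad x(0)=x_0\in\mathbb R^n,\qquad u(t)\in\mathcal U, \tag{1}$$
where $f$ is locally Lipschitz, inputs are measurable, and trajectories are defined on $[0,\infty)$. A predicate $\mu_k$ holds on the closed region $\mathcal B_k=\{x: h_k(x)\ge0\}$, where $h_k$ is continuous.

**Definition 1.** For $0\le a\le b<\infty$ and $X\subseteq\mathbb R$, let
$$G_{[a,b]}X=\{t:[t+a,t+b]\subseteq X\},\qquad F_{[a,b]}X=\{t:[t+a,t+b]\cap X\ne\emptyset\}.$$
A *chain* $w$ is a finite composition of such operators, and its *depth* is their number.

Both operators preserve closed sets. For $t\ge0$, the usual STL semantics read
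$$(x,t)\models w\mu_k\iff t\in w\{s\ge0:x(s)\in\mathcal B_k\}.$$
We call $w_1\mu_1\wedge\dots\wedge w_K\mu_K$ *feasible* if some trajectory of (1) satisfies it at time $0$. The problem is to decide feasibility, given the chains.

## 3. Profile Definition

### 3.1 Preliminaries

The *gaps* of a nonempty compact set $A\subset\mathbb R$ are the connected components of $\mathbb R\setminus A$. **The two unbounded components count as gaps of infinite length.** The set has Newhouse thickness at least $\tau$ if
$$\operatorname{dist}(I,J)\ge\tau\min\{|I|,|J|\}$$
for all distinct gaps $I,J$ that are not both unbounded. Chains lead to the same condition with a step function in place of the linear one.

### 3.2 Profiles and Witnesses

**Definition 2 (Profile).** A *profile* $(\mathcal R,H,\alpha,\beta)$ consists of numbers $H,\alpha,\beta\ge0$ and a finite list $\mathcal R$ of *rules* $(p,q)$ with $0\le p\le H$ and $q>0$. We write $Q$ for the largest $q$ in $\mathcal R$, with $Q=0$ if $\mathcal R$ is empty.

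**Definition 3 (Witness).** A nonempty compact set $A$ is *thick* for a profile if:

1. every bounded gap has length at most $H$;
2. for every rule $(p,q)$, any two distinct gaps longer than $p$ are at distance at least $q$.

It is a *witness at time $t$* if, in addition, $\min A\le t+\alpha$ and $\max A\ge t+\beta$. When no time is mentioned, $t=0$.

Applying the rules to the two unbounded gaps shows that every thick set satisfies
$$\max A-\min A\ge Q. \tag{2}$$

## 4. Profile Composition

### 4.1 Nested STL Operators

**Definition 4.** The empty chain has profile $(\emptyset,0,0,0)$. If $w$ has profile $(\mathcal R,H,\alpha,\beta)$, then:

- For $F_{[a,b]}w$, set $\alpha'=\alpha+b$, $\beta'=\beta+a$ and $H'=\max\{H,\alpha'-\beta'\}$. The rules are unchanged.
- For $G_{[a,b]}w$, set $\alpha'=\alpha+a$, $\beta'=\beta+b$ and $H'=H$. If $\beta'-\alpha'>Q$, append the rule $(H,\beta'-\alpha')$.

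The computation takes one pass over the chain and produces the rules sorted in both coordinates. By induction,
$$\alpha-\beta\le H,\qquad \beta-\alpha\le Q. \tag{3}$$

**Theorem 1 (Nesting is Thickness).** *Let $w$ be a chain and $X\subseteq\mathbb R$ a closed set. Then $t\in wX$ if and only if $X$ contains a witness at time $t$ for the profile of $w$.*

**Proof.** See Appendix. ∎

### 4.2 Prescribed Profiles

Conversely, chains can impose any sorted list of rules.

**Corollary 1.** *Consider integers $0\le p_1\le\dots\le p_r\le H$ and $0<q_1<\dots<q_r<L$, and an integer $\alpha\ge H+\sum_i(p_i+q_i)$. There is a chain of depth at most $2r+2$, computable in polynomial time, whose witnesses are exactly the compact sets that obey the rules $(p_i,q_i)$, have no bounded gap longer than $H$, and have a hull containing $[\alpha,\alpha+L]$.*

**Proof.** Set $q_0=0$, $p_{r+1}=H$ and $q_{r+1}=L$. For $i=1,\dots,r+1$, apply $F_{[0,q_{i-1}+p_i]}$ and then $G_{[0,p_i+q_i]}$. By Def. 4, round $i$ sets the gap bound to $p_i$ and appends the rule $(p_i,q_i)$. Finally, shift the interval of the outermost operator by $\alpha-H-\sum_{i\le r}(p_i+q_i)$. The last rule $(H,L)$ concerns only the unbounded gaps, so it follows from the hull condition. ∎

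## 5. Scheduling, Task Planning & Control

### 5.1 Two Chains

#### Scheduling

Let $w_1,w_2$ have total depth $N$ and profiles $(\mathcal R_k,H_k,\alpha_k,\beta_k)$. Throughout this subsection, $\{i,j\}=\{1,2\}$. Fix arrival times $e_1,e_2\ge0$ and transfer times $d_{12},d_{21}>0$, and let $d=d_{12}+d_{21}$.

We call compact sets $A_1,A_2$ *separated* if, for both choices of $(i,j)$, we have $\min A_i\ge e_i$ and
$$t'-t\ge d_{ij}\qquad\text{whenever } t\in A_i,\ t'\in A_j,\ t\le t'.$$

Define nondecreasing functions on $[0,\infty]$ by
$$g_k(y)=\begin{cases}\max\big(\{0\}\cup\{q:(p,q)\in\mathcal R_k,\ p<y\}\big),& y\le H_k,\\ \infty,& y>H_k.\end{cases}$$
In a set that is thick for $w_k$, a bounded gap $I$ is at distance at least $g_k(|I|)$ from every other gap that is at least as long.

Let $(y_1,y_2)\in[0,\infty]^2$ be the least solution of
$$y_1\ge g_1(y_2+d),\qquad y_2\ge g_2(y_1+d). \tag{4}$$
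To compute it, start from $(0,0)$ and alternately replace each coordinate by its right-hand side. The iterates never decrease and never exceed any solution. Each change moves to a later rule or to $\infty$, so one forward scan of the two sorted lists suffices. This takes $O(N)$ additions and comparisons. Finally, set
$$\lambda_i=\min\big\{\max\{Q_i,\beta_i-e_i\},\ \ g_i(Q_j+d),\ \ y_i\big\}. \tag{5}$$

**Proposition 1 (Gap Lemma for Chains).** *The chains $w_1,w_2$ have separated witnesses if and only if*
$$e_1\le\alpha_1,\qquad e_2\le\alpha_2,\qquad e_i+\lambda_i+d_{ij}\le\alpha_j\ \text{ for at least one choice of }(i,j). \tag{6}$$

**Proof.** *(Necessity)* Let $A_1,A_2$ be separated witnesses. Then $e_k\le\min A_k\le\alpha_k$. Choose $(i,j)$ with $\min A_i<\min A_j$.

The two sets are compact and disjoint. Their union therefore splits, from left to right, into finitely many maximal *blocks* that belong alternately to $A_i$ and $A_j$. A block of $A_k$ is flanked by two gaps of $A_k$, and its *length* is the distance between them. A bounded flanking gap contains a whole block of the other set, and is longer than that block by at least $d$.

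We claim that the first block ends no earlier than $e_i+\lambda_i$.

- *Two blocks.* The first block is $A_i$. By (2), it ends no earlier than $\max\{e_i+Q_i,\beta_i\}$.
- *Three blocks.* The second block is $A_j$, of length at least $Q_j$. The first block lies between an unbounded gap and a bounded gap of length at least $Q_j+d$. Its length is thus at least $g_i(Q_j+d)$.
- *Four or more blocks.* Let $\bar y_k$ be the least length of a block of $A_k$. Every block has a bounded flanking gap. The shorter flanking gap of any block of $A_1$ is therefore bounded and has length at least $\bar y_2+d$. Hence $\bar y_1\ge g_1(\bar y_2+d)$, and symmetrically for $\bar y_2$. So $(\bar y_1,\bar y_2)$ solves (4), and the first block has length at least $\bar y_i\ge y_i$.

The claim gives $\alpha_j\ge\min A_j\ge e_i+\lambda_i+d_{ij}$.

*(Sufficiency)* Give $A_i$ the first window $[e_i,\alpha_j-d_{ij}]$, whose length is at least $\lambda_i$. Continue according to the term that attains the minimum in (5).

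- *Sequence (first term).* Take $A_j=[\alpha_j,\alpha_j+Q_j]$, which is a witness by (3). The first window is already a witness for $w_i$.
- *Excursion (second term).* Take the same $A_j$. Add to $A_i$ a sufficiently long window starting at $\alpha_j+Q_j+d_{ji}$.
- *Alternation (third term).* Both $y_1$ and $y_2$ are finite by (4). From time $\alpha_j$, repeat the following cycle: a window of $A_j$ of length $y_j$, a pause $d_{ji}$, a window of $A_i$ of length $y_i$, a pause $d_{ij}$. Stop once both sets satisfy (2) and $\max A_k\ge\beta_k$.

Whenever a constructed set $A_k$ has bounded gaps, they have a common length $\gamma$ with $g_k(\gamma)<\infty$, and every window has length at least $g_k(\gamma)$. Thus $\gamma\le H_k$, and the rules with $p<\gamma$ hold. The remaining rules concern only the unbounded gaps and hold because the hull has length at least $Q_k$. The sets are separated by construction. ∎

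#### Control

**Assumption 1.** The state is scalar, $\mathcal U$ is compact and convex, and $\mathcal B_1,\mathcal B_2$ are nonempty compact intervals. On the smallest interval containing $x_0$, $\mathcal B_1$ and $\mathcal B_2$,
$$\min_{u\in\mathcal U}f(x,u)<0<\max_{u\in\mathcal U}f(x,u).$$

On that interval the system can rest anywhere, and the fastest passage between two points is at top speed. Let $e_k$ be the least time needed to reach $\mathcal B_k$ from $x_0$, and $d_{ij}$ the least time needed to pass from $\mathcal B_i$ to $\mathcal B_j$. These four numbers do not depend on the chains.

**Theorem 2 (Two Chains).** *Let Assum. 1 hold. If $\mathcal B_1$ and $\mathcal B_2$ are disjoint, then $w_1\mu_1\wedge w_2\mu_2$ is feasible if and only if (6) holds. If they intersect, it is feasible if and only if $e_1\le\alpha_1$ and $e_2\le\alpha_2$. Given $e_k$ and $d_{ij}$, feasibility is decided with $O(N)$ additions and comparisons.*

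**Proof.** By Thm. 1, a satisfying trajectory provides witnesses $A_k\subseteq\{t\ge0:x(t)\in\mathcal B_k\}$. Hence $e_k\le\alpha_k$ is necessary in both cases.

If the intervals intersect, move at top speed to a common point and rest there. The state lies in $\mathcal B_k$ throughout $[e_k,\infty)$, and this set contains a witness when $e_k\le\alpha_k$.

If the intervals are disjoint, the witnesses of any trajectory are separated, so (6) is necessary by Prop. 1. Conversely, suppose that (6) holds for $(i,j)$, and let $z_1,z_2$ be the endpoints of $\mathcal B_1,\mathcal B_2$ that face each other. Move at top speed from $x_0$ to $z_i$, so that the state is in $\mathcal B_i$ from time $e_i$ until it leaves $z_i$.

If $z_i$ is the point of $\mathcal B_i$ nearest to $x_0$, it is reached at time $e_i$. Otherwise $z_i$ lies between $x_0$ and $\mathcal B_j$, and it is reached at time $e_j-d_{ij}$. By (6), both times are at most $\alpha_j-d_{ij}$, the end of the first window in Prop. 1. From then on, rest at $z_k$ during the windows of $A_k$ and cross at top speed during the pauses. By Thm. 1, this trajectory satisfies the formula. ∎

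**Remark 1.** For any system (1), condition (6) remains necessary if $e_k$ and $d_{ij}>0$ are lower bounds on the travel times. It is sufficient if they are upper bounds on the times needed to reach, and move between, two rest states $z_k\in\mathcal B_k$. Assum. 1 serves only to make one test exact.

#### Logical Implication

The same test decides which nesting identities are valid.

**Corollary 2.** *Let $w,w'$ be chains with integer bounds and total depth $N$, and let $\mu$ be the predicate $x\ge0$. Whether $w\mu$ implies $w'\mu$ on all continuous scalar signals is decided with $O(N)$ additions and comparisons.*

**Proof.** Let $\bar w$ be $w'$ with $F$ and $G$ exchanged, so that $\neg w'\mu$ is equivalent to $\bar w(x<0)$. Nested maxima and minima of a continuous function over compact intervals are attained. Hence $\bar w(x<0)$ holds if and only if $\bar w(x\le-\varepsilon)$ holds for some $\varepsilon>0$.

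By Thm. 1, a counterexample therefore yields disjoint witnesses $A_1,A_2\subset[0,\infty)$ for $w,\bar w$. Conversely, such witnesses yield the counterexample $x(t)=-\operatorname{dist}(t,A_1)$. Compact subsets of $[0,\infty)$ are disjoint exactly when they are separated for $e_1=e_2=0$ and some $d_{12}=d_{21}=\delta\in(0,1/2]$. With integer bounds, (6) has the same truth value for all such $\delta$, so it suffices to test $\delta=1/2$. ∎

### 5.2 Three Chains

**Assumption 2.** The regions $\mathcal B_1,\mathcal B_2,\mathcal B_3$ are pairwise disjoint. Each contains a rest state $z_k$, meaning that $f(z_k,u)=0$ for some $u\in\mathcal U$. Each $z_k$ is reachable in finite time from $x_0$ and from the other two.

For example, this holds for $\dot x=u$, $|u|\le1$, with any three disjoint nonempty compact intervals.

**Theorem 3 (Three Chains).** *Fix any system and predicates satisfying Assum. 2. Deciding feasibility of $w_1\mu_1\wedge w_2\mu_2\wedge w_3\mu_3$, for chains with integer bounds written in binary, is NP-hard. This remains true on instances in which any two of the three conjuncts are jointly feasible.*

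**Proof.** See Appendix. ∎

The idea is as follows. Three short inner chains allow the system to serve any two tasks at once, but never all three. While the third task is served, the gaps of the first two must therefore cover the time axis. Their profiles force these gaps to grow outwards from a short interruption of the third task, with each gap size available on only one side. The two sides reach far enough only if the sizes are divided evenly between them.

## 6. Methodological Example

Consider the linear system $\dot x=0.1x+u$, $|u|\le0.5$, of [Rousseas and Dimarogonas (2026)], with $\mathcal B_1=[0.75,1.25]$, $\mathcal B_2=[-0.25,0.25]$ and $x_0=0$. Then
$$e_1=10\ln1.15,\quad e_2=0,\quad d_{12}=10\ln\tfrac{19}{17},\quad d_{21}=10\ln\tfrac{23}{21},\quad d\approx2.02.$$
Take the chains
$$w_1=G_{[0,1000]}F_{[0,16]}G_{[0,10]}F_{[0,5]}G_{[0,1]},\qquad w_2=G_{[0,1000]}F_{[0,16]}G_{[0,12]}F_{[0,7]}G_{[0,2]}.$$
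Def. 4 gives the following profiles.

| Chain | Rules | $H$ | $\alpha$ | $\beta$ |
|---|---|---|---|---|
| $w_1$ | $(0,1),(4,6),(10,990)$ | 10 | 21 | 1011 |
| $w_2$ | $(0,2),(5,7),(9,991)$ | 9 | 23 | 1014 |

The iteration for (4) produces $y_1=1$, $y_2=2$, $y_1=6$, $y_2=7$, and then stops. Condition (6) holds for $(i,j)=(2,1)$. After an initial stay in $\mathcal B_2$, it suffices to alternate stays of length $6$ in $\mathcal B_1$ and $7$ in $\mathcal B_2$.

Now replace $F_{[0,16]}$ by $F_{[0,15]}$ in $w_2$. Then $H_2=8<6+d$, so $y_1=y_2=\infty$. Both $\lambda_i$ exceed $1000$, and the formula is infeasible.

## 7. Conclusions & Future Works

Nested always and eventually operators state a thickness condition on the times at which a predicate holds. Under Assum. 1, this reduces feasibility of two chains to a monotone iteration on two numbers. Under Assum. 2, three chains are already NP-hard, without disjunction, negation or until. Unless P = NP, no method that covers three arbitrary chains on such a system can be both exact and polynomial.

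Our reduction uses exponentially large time bounds and unbounded depth. We leave open the complexity of three chains with unary bounds or bounded depth, and whether the general three-chain problem lies in NP. Exact two-chain tests for higher-order dynamics also remain open.

## Appendix

### Proof of Thm. 1

Each side of the equivalence holds for $X$ exactly when it holds for $X\cap[-R,R]$ for all large $R$. We may therefore assume that $X$ is compact. We use induction on the depth. For the empty chain, a witness at $t$ is a compact interval containing $t$, and the claim is immediate. Assume the claim for $w$, and use primes as in Def. 4.

**Always.** A witness at $t$ for $G_{[a,b]}w$ is a witness for $w$ at every $s\in[t+a,t+b]$. This proves sufficiency.

For necessity, choose a witness $A_s\subseteq X$ for $w$ at each such $s$. Let $A\subseteq X$ be the closure of their union. Taking $s=t+a$ and $s=t+b$ gives $\min A\le t+\alpha'$ and $\max A\ge t+\beta'$.

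Let $I$ and $J$ be distinct gaps of $A$, with $I$ on the left. The open interval $(\inf I,\sup J)$ meets $A$, so it contains a point of some $A_s$. This point lies between $I$ and $J$. Hence $I$ and $J$ are contained in distinct gaps of $A_s$, which are at least as long and no farther apart. It follows that $A$ obeys every rule in $\mathcal R$.

Suppose that $A$ has a bounded gap $(\xi,\zeta)$ longer than $H$. Each $A_s$ then lies entirely on one side of it, and both sides occur. If $A_s$ is on the left, then $s\le\xi-\beta$. If it is on the right, then $s\ge\zeta-\alpha$. By (3), $\xi-\beta<\zeta-\alpha$, which contradicts the connectedness of $[t+a,t+b]$.

Thus only the unbounded gaps are longer than $H$. Their distance is at least $\beta'-\alpha'$, so the appended rule, if any, also holds.

**Eventually.** A witness for $w$ at some $s\in[t+a,t+b]$ is a witness at $t$ for $F_{[a,b]}w$. This proves necessity.

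For sufficiency, let $A\subseteq X$ be a witness at $t$ for $F_{[a,b]}w$. We first find a set $A'\subseteq A$ that is thick for $w$ and satisfies
$$\min A'\le t+\alpha',\qquad \max A'\ge t+\beta'. \tag{7}$$
If $H'=H$, take $A'=A$. Otherwise the closed interval $[t+\beta',t+\alpha']$ has length $H'$. It fits in no bounded gap of $A$, and the conditions on $\min A$ and $\max A$ exclude the unbounded gaps. It therefore contains a point $z\in A$.

If $\mathcal R$ is empty, take $A'=\{z\}$. If not, the gaps longer than $H$ are pairwise at distance at least $Q>0$, so there are finitely many. Let $A'$ be the part of $A$ between the nearest such gaps on either side of $z$. These two gaps already exceed every threshold $p\le H$, so making them unbounded violates no rule. Hence $A'$ is thick for $w$. In both cases, $z\in A'$ gives (7).

By (2) and (3), the interval $[\min A'-\alpha,\ \max A'-\beta]$ is nonempty. By (7), it meets $[t+a,t+b]$. At any common point, $A'$ is a witness for $w$. Hence $t\in F_{[a,b]}wX$. ∎

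### Proof of Thm. 3

Take an integer upper bound on the travel times in Assum. 2 as the unit of time. This multiplies all bounds below by a constant, so we may assume that every transfer takes time at most $1$. For a given trajectory, let $Y_k\subseteq[0,\infty)$ be the closed set of times at which
$$\nu_k=G_{[0,3]}F_{[0,8]}G_{[0,3]}\mu_k$$
holds.

**Proposition 2 (Two out of Three).**

*(i) Every trajectory satisfies $Y_1\cap Y_2\cap Y_3=\emptyset$.*

*(ii) Let $A_1,A_2,A_3\subset(4,\infty)$, and suppose that every closed interval of length $11$ misses at least one of them. Then some trajectory satisfies $A_k\subseteq Y_k$ for all $k$.*

**Proof.** (i) Let $P_k$ be the closed set of times at which $G_{[0,3]}\mu_k$ holds. Points of different sets $P_k$ differ by more than $3$. Suppose that $t$ lies in all three $Y_k$. Let $t_k=\max(P_k\cap[t,t+8])$, labeled so that $t_1<t_2<t_3$. Then $t_1<t_3-6\le t+2$, so $t_1+1\in[t,t+3]$. Hence $P_1$ contains a point $t'\in[t_1+1,t_1+9]$. By maximality of $t_1$, we have $t'>t+8\ge t_3$. Thus $t'>t_3+3>t_1+9$, a contradiction.

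(ii) For $r\ge1$, let $C_r=\{k:A_k\cap[4r-7,4r]\ne\emptyset\}$. Then $C_1$ is empty, and $C_r\cup C_{r+1}$ has at most two elements.

We choose indices $\chi_r$ so that $C_r\setminus\{\chi_r\}$ has at most one element, starting from any $\chi_1$. If this set has an element, let $\chi_{r+1}$ be that element. Otherwise choose $\chi_{r+1}$ in $C_{r+1}$, or arbitrarily if $C_{r+1}$ is empty. If $C_{r+1}$ has two elements, then it contains $C_r$ and hence $\chi_{r+1}$, so the property persists. By construction, $C_r\subseteq\{\chi_r,\chi_{r+1}\}$.

Let the system rest at $z_{\chi_r}$ during $[4r,4r+3]$ and travel in between. Consider $t\in A_k$ and $s\in[t,t+3]$, and let $4r$ be the first multiple of $4$ that is at least $s$. Then $k\in C_r$, and both $4r$ and $4r+4$ lie in $[s,s+8]$. One of them belongs to $P_k$. Hence $t\in Y_k$. ∎

#### The reduction

We reduce from PARTITION, which is NP-complete [Karp (1972)]: given positive integers $c_1,\dots,c_m$ in binary, decide whether some subset has exactly half of the total sum. Set
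$$\eta=100m,\qquad s_j=\eta c_j,\qquad S=\sum_{j=1}^m s_j,\qquad \Lambda_j=10^jS,\qquad \Lambda=\Lambda_{m+1}.$$
We use *levels* $1,\dots,4m+1$. For $1\le j\le m$, the levels $4j-3,\dots,4j$ form *stage* $j$. The nominal lengths of the levels are
$$\ell_{4j-3}=\ell_{4j-2}=\Lambda_j,\qquad \ell_{4j-1}=\ell_{4j}=\Lambda_j+s_j,\qquad \ell_{4m+1}=\Lambda.$$
Let $M_j=\sum_{i\le4j}\ell_i$ and $M=M_m$. Then $M_0=0$, and $M_j<5\Lambda_j$ for $j\ge1$. For $1\le j\le m$, define the distances
$$D_{4j-2}=M_{j-1}+2\Lambda_j+s_j,\quad D_{4j-1}=\Lambda_j+s_j,\quad D_{4j}=\Lambda_{j+1},\quad D_{4j+1}=M_j.$$
Both $\ell_i$ and $D_i$ increase strictly along each parity class, and $D_i\le\Lambda$. Direct substitution gives
$$D_{i+1}\ge\ell_i+\eta\qquad(1\le i\le4m), \tag{8}$$
$$D_{4j-2}\ge\ell_{4j-1}+\eta\qquad(1\le j\le m), \tag{9}$$
$$D_{2r}\ge\sum_{i\le2r-2}\ell_i+2\ell_{2r-1}+\eta\qquad(1\le r\le2m). \tag{10}$$
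Finally, set
$$\Phi=2\sum_{j=1}^m(\Lambda_j+s_j),\quad E=\Lambda+\Phi+\frac M2,\quad Z=2E+20,\quad T=10mZ,\quad \Omega=[T-Z,T+2Z].$$

Cor. 1 provides chains $v_1,v_2,v_3$ whose witnesses are described below. Its condition on $\alpha$ holds because each chain has at most $2m$ listed rules, and all rule entries and gap bounds are at most $Z$.

| Chain | Rules | Bounded gaps at most | Hull contains |
|---|---|---|---|
| $v_1$ | $(\ell_{i-2}+12,\ D_i-12)$ for odd $3\le i\le4m+1$ | $\ell_{4m+1}+12$ | $\Omega$ |
| $v_2$ | $(0,\ D_2-12)$, and $(\ell_{i-2}+12,\ D_i-12)$ for even $4\le i\le4m$ | $\ell_{4m}+12$ | $\Omega$ |
| $v_3$ | $(0,\ E-12)$ | $32$ | $[T+6,\ T+Z-6]$ |

The instance is $v_1\nu_1\wedge v_2\nu_2\wedge v_3\nu_3$. It is a conjunction of three chains over $\mu_1,\mu_2,\mu_3$ and is computed in polynomial time. Any two conjuncts are jointly feasible: apply Prop. 2(ii) to their intervals in the last column, with the third set empty.

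For a witness $A_k$ of $v_k$, $k\in\{1,2\}$, define the *level* of a bounded gap $I$ as the least $i\ge1$ with $i\equiv k\pmod2$ and $|I|\le\ell_i+12$. For bounded gaps, the rules say precisely the following.

> **(R)** If $i\ge2$ and $i\equiv k\pmod 2$, then two distinct bounded gaps of $A_k$ with levels at least $i$ are at distance at least $D_i-12$.

#### A partition yields a trajectory

Suppose that $\sum_{j\in\mathcal J}s_j=S/2$. We tile $[T,T+Z]$ by closed intervals, where a tile of level $i$ has length $\ell_i$. Place a *seed* of length $20$ in the center. Moving outwards from it, place on each side:

1. an *inner* pair of tiles for each stage $j=1,\dots,m$;
2. a *top* tile of level $4m+1$;
3. *outer* tiles of levels $4m,4m-1,\ \dots,\ 8,7,\ 4,3$, in this order.

For $j\in\mathcal J$, the inner pair has levels $(4j-1,4j)$ on the left and $(4j-3,4j-2)$ on the right. For $j\notin\mathcal J$, the sides are exchanged. The inner tiles on each side have total length $M/2$, so each side has length $E$.

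We check that two tiles with the parity of $i\ge2$ and levels at least $i$ are at distance at least $D_i$. If a top tile lies strictly between them, this follows from $D_i\le\Lambda$. Two cases remain.

*Case 1: the tiles lie in one monotone run of levels, including its top tile.* Let $l\ge i$ be the lower of their levels. The next tile in the ascending direction lies between them. If $l$ is even and belongs to stage $j$, that tile has length at least $\Lambda_{j+1}\ge D_l$. If $l$ is odd, it has length $\ell_{l+1}\ge D_l$. In both cases, $D_l\ge D_i$ completes the check.

*Case 2: the tiles are inner or top tiles on opposite sides of the seed.*

- For $i=4j-2$, all inner tiles of earlier stages and both odd inner tiles of stage $j$ lie between them. Their total length is $D_{4j-2}$.
- For $i=4j-1$, the inner tiles of levels $4j-3$ and $4j-2$ lie between them. Their total length is $2\Lambda_j\ge D_{4j-1}$.
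- For $i=4j$, one side has no inner tile of level $4j$. On that side, an odd tile of length at least $\Lambda_{j+1}=D_{4j}$ lies between them.
- For $i=4j+1$, all inner tiles of stages up to $j$ lie between them. Their total length is $D_{4j+1}$.

Now enlarge each tile and the seed to an open interval, by adding $6$ at each end. Let $A_1$ be $\Omega$ minus the enlarged odd tiles, and let $A_2$ be $\Omega$ minus the enlarged even tiles. Let $A_3$ be $[T+6,T+Z-6]$ minus the enlarged seed.

Tiles of equal parity are at distance at least $20$. Their enlargements are therefore exactly the bounded gaps of $A_1$ and $A_2$, and have the same levels. They satisfy (R) by the check above, and are at distance at least $Z-6$ from the unbounded gaps. The set $A_3$ consists of two intervals of length $E-12$ around a gap of length $32$. Hence all three sets are witnesses.

Consider a closed interval of length $11$. If its midpoint is in $[T,T+Z]$, it lies in an enlarged tile or in the enlarged seed. Otherwise it misses $A_3$. By Prop. 2(ii) and Thm. 1, the instance is feasible.

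#### A trajectory yields a partition

Suppose that the instance is feasible. By Thm. 1 and Prop. 2(i), there are witnesses $A_k\subseteq Y_k$ for $v_k$ with $A_1\cap A_2\cap A_3=\emptyset$.

*Step 1: the shape of a cover.* Let $W\subseteq\Omega$ be a compact interval disjoint from $A_1\cap A_2$. It is covered by bounded gaps of $A_1$ and $A_2$. Take a minimal finite subcover, ordered from left to right. Consecutive members overlap, so the members belong alternately to $A_1$ and $A_2$, and their levels alternate in parity. The two neighbors of a member $I$ are at distance at most $|I|$.

No member of level $l$ has two neighbors of higher level. Indeed, by (R) and (8), their distance would be at least $D_{l+1}-12>\ell_l+12$. The levels therefore increase strictly up to a *peak* and then decrease strictly. We call the members strictly on one side of the peak a *slope*, and identify a slope $\mathcal S$ with its set of levels. Its weight is $\ell(\mathcal S)=\sum_{i\in\mathcal S}\ell_i$.

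A slope cannot contain both $4j-2$ and $4j-1$. Otherwise these members would be adjacent, and the next member towards the peak would have even level at least $4j$. Its distance from the member of level $4j-2$ would be at most $\ell_{4j-1}+12$, contradicting (R) and (9).

Since parities alternate, it follows that a slope contains at most two levels of each stage. Thus it has at most $2m$ members, and $\ell(\mathcal S)\le\Phi$. Each member exceeds its nominal length by at most $12$. For either slope $\mathcal S$ of the cover, we obtain
$$|W|\le\Lambda+\Phi+\ell(\mathcal S)+60m\le\Lambda+2\Phi+60m<Z-44. \tag{11}$$

*Step 2: the third task is interrupted.* By (11), the interval $[T+6,T+Z-6]$ is not contained in $A_3$. It therefore meets a bounded gap $(\xi,\zeta)$ of $A_3$, with $\zeta-\xi\le32$. By the rule of $v_3$, the intervals
$$W_-=[\xi-E+12,\ \xi],\qquad W_+=[\zeta,\ \zeta+E-12]$$
are contained in $A_3$. They also lie in $\Omega$, so Step 1 applies to both.

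Their covers have no common member. Such a member would contain $[\xi,\zeta]$, so the interval $W_-\cup[\xi,\zeta]\cup W_+$ would be disjoint from $A_1\cap A_2$. Its length exceeds $2E-24=Z-44$, contradicting (11).

Let $\mathcal S_\pm$ be the slope of the cover of $W_\pm$ that faces $(\xi,\zeta)$. By (11), $\ell(\mathcal S_\pm)\ge M/2-72m$. All $\ell_i$ and $M/2$ are multiples of $\eta=100m$, so
$$\ell(\mathcal S_\pm)\ge M/2. \tag{12}$$

*Step 3: no level is used on both sides.* Suppose that $l$ is the least level in $\mathcal S_-\cap\mathcal S_+$, and let $2r$ be the even number in $\{l,l+1\}$. On each side, take the member of level $l$ if $l$ is even, and its neighbor towards the peak if $l$ is odd. This gives two distinct gaps of $A_2$ with levels at least $2r$.

The space between them is covered by $[\xi,\zeta]$ and by slope members of levels at most $2r-1$. By minimality of $l$, each level up to $2r-2$ occurs at most once among these members. Level $2r-1$ occurs at most twice. There are at most $2r\le4m$ such members, so the distance between the two gaps is at most
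$$32+\sum_{i\le2r-2}\ell_i+2\ell_{2r-1}+48m<D_{2r}-12,$$
where we used (10) and $48m+44<\eta$. This contradicts (R).

*Step 4: the partition.* The sets $\mathcal S_-$ and $\mathcal S_+$ are disjoint subsets of $\{1,\dots,4m\}$, whose total weight is $M$. By (12), they partition this set and each has weight $M/2$.

By Step 1, each then contains exactly two levels of every stage. These two levels have opposite parity and are not $\{4j-2,4j-1\}$. Every stage is therefore split into $\{4j-3,4j-2\}$ and $\{4j-1,4j\}$. With $\mathcal J=\{j:4j\in\mathcal S_-\}$, we get
$$2\sum_{j=1}^m\Lambda_j+2\sum_{j\in\mathcal J}s_j=\ell(\mathcal S_-)=\frac M2=2\sum_{j=1}^m\Lambda_j+S.$$
Hence $\sum_{j\in\mathcal J}c_j=\frac12\sum_{j=1}^m c_j$. ∎
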